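\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Wire-Energy Bounds for All Convolution Algorithms on Grid Accelerators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communication lower bounds for convolution accelerators usually fix the algorithm and ignore how far the data travel. This work removes both restrictions. An accelerator is modeled as a grid of $w$-bit sites with arbitrary local computation. The weights are preloaded for free in any encoding. Each input enters once and each output leaves once, on a data-independent schedule. Consider a layer with $N$ multiply-accumulate operations and sliding window reuse $R$, computed in $T$ cycles to $b\ge2$ bits of accuracy on Gaussian data, with $w\ge\max\{b,\log_2(TN)\}$. We prove that every planar accelerator moves words over a total distance of $\Omega((b/w)^{3/2}N/\sqrt R)$. For $b\ge\log_2N$ and $w=\Theta(b)$, we give a matching architecture for every layer shape. In this regime the minimum energy and the minimum area--time product are both $\Theta(N/\sqrt R)$. Fast algorithms can therefore save a factor of order $\sqrt R$ over direct convolution, and no more. We also determine the minimum energy in three dimensions when the batch is large enough.
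\end{abstract}

\section{Introduction}

Accelerators for convolutional neural networks (CNNs) spend much of their energy on moving data. Chen, Han, and Wang~\cite{chw} asked how small this cost can be. For a layer with $N$ multiply-accumulate operations (MACs), in which an input is shared by $R$ sliding windows, they derived an off-chip bound of $\Omega(N/\sqrt{RS})$ for an on-chip memory of $S$ words. On the chip they counted one register write per MAC. Adding up these costs and the MAC energy gave a best possible energy, and their design came within 37--87\% of it.

That value is a limit for the ordinary algorithm only. Fourier and Winograd convolution~\cite{fft,wino} can reduce the number of multiplications to about $N/R$, and fast matrix multiplication (MM) reduces it further. Quantization, pruning, and low-rank approximation change the computation itself. In-memory designs never fetch the weights. Moreover, an access count does not separate a short wire from a long one. It has thus remained unclear how much energy the \emph{layer} requires, as opposed to a particular way of computing it.

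We answer this question, up to a constant factor, in a grid model where moving a word by one site costs one unit of energy. The model, defined in Section~\ref{sec:model}, leaves the algorithm, the memory hierarchy, the network, and the encoding of the weights unrestricted. Its main restriction is that each input enters once and each output leaves once, on a fixed schedule. The word length $w$ is at least the accuracy $b\ge2$, in bits, and at least $\log_2(TN)$, where $T$ is the number of cycles. Let $F$ be the smaller of the fan-in of an output and the maximum fan-out of an input. Our contributions are as follows.

\begin{itemize}
\item We show that a layer cannot be distributed over small modules without communication. If the modules hold at most $cbF^2/R$ bits each, for a small constant $c$, then $\Omega((b/w)N/F)$ words must pass between them. This holds although inputs and outputs are handled inside the modules for free (Theorem~\ref{thm:module}).
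\item We deduce that a planar accelerator reaching $b$ bits of accuracy on Gaussian data needs energy $\Omega((b/w)^{3/2}N/\sqrt R)$, whatever algorithm it runs (Theorem~\ref{thm:lower}).
\item We give a dataflow and an architecture with energy and area--time product $O(N/\sqrt R)$ for every layer, using words of $O(b+\log N)$ bits. Both quantities are thus $\Theta(N/\sqrt R)$ when $b\ge\log_2N$ and $w$ is a large enough constant multiple of $b$ (Theorem~\ref{thm:tight}).
\item In the same regime, we show that the minimum energy in three dimensions is $\Theta(N/(FR)^{1/3})$, provided that the batch contains at least $F$ windows.
\end{itemize}

Chen, Han, and Wang identified sliding window reuse as the one feature that separates a convolution from an MM. Our result gives this observation a form that does not depend on the algorithm: on a planar chip, the optimal energy per MAC depends on the seven loop bounds and the stride only through $R$.

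\section{Background}

\subsection{Convolutional Layers}

We follow the notation of~\cite{chw}. A layer has batch size $B$, $C_I$ input channels, $C_O$ output channels of size $H_O\times W_O$, kernels of size $H_K\times W_K$, and stride $D$. With indices starting at 0, it maps inputs $X$ and weights $K$ to outputs
\[
Y_{\beta,o,y,x}=\sum_{c,k,l}X_{\beta,c,Dy+k,Dx+l}\,K_{o,c,k,l}.
\]
Each product is called a \emph{term}. There are $N=BH_OW_OC_OC_IH_KW_K$ terms. Entries of $X$ that lie in no window are ignored.

An input lies in at most $R=R_HR_W$ windows, where
\[
R_H=\min\{H_O,\lceil H_K/D\rceil\},\ \ R_W=\min\{W_O,\lceil W_K/D\rceil\}.
\]
For the usual layer shapes, this is the value $H_KW_K/D^2$ of~\cite{chw} up to rounding. Define
\[
F_O=C_IH_KW_K,\quad F_I=C_OR,\quad F=\min\{F_I,F_O\}.
\]
An output is a sum of $F_O$ terms, and an input occurs in at most $F_I$ terms. The numbers of outputs and inputs satisfy
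\begin{equation}\label{eq:count}
n_O=N/F_O,\qquad N/F_I\le n_I\le 9N/F_I.
\end{equation}
Only the last inequality needs a proof. If $H_K\le D$, then $H_OH_K$ input rows are used and $R_H=1$. Otherwise $(H_O-1)D+H_K$ rows are used and $R_H\le\min\{H_O,2H_K/D\}$. In both cases at most $3H_OH_K/R_H$ rows are used. The same argument applies to the columns.

\subsection{Related Work}

Most bounds for CNN layers follow Hong and Kung~\cite{hk} and concern a given computation. Direct convolution is treated in~\cite{chw,dd,cddhh}, Winograd convolution in~\cite{zxt}, and given nested bilinear algorithms in~\cite{jzs}. \v{S}\'{\i}ma et al.~\cite{sima} study the energy of CNN layers in a two-level memory model. These results do not account for distance, and they do not limit what a new algorithm could save.

Bounds for all algorithms are classical in VLSI theory. They include area--time tradeoffs for the Fourier transform~\cite{thompson}, MM~\cite{savage}, and one-dimensional convolution~\cite{bpv}, as well as bounds on switching energy~\cite{acr}. Grover~\cite{grover} measured energy in bit-meters and bounded it by cutting a circuit into many cells; see also~\cite{vya}. The closest result to ours is that of Gianinazzi et al.~\cite{spatial}. In their spatial computer model, multiplying two $n\times n$ matrices stored on the grid takes energy $\Theta(n^3)$, because it can implement a permutation. Stout~\cite{stout} showed that fast MM does help on three-dimensional meshes.

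A single permutation or bisection does not give our bound. With preloaded weights, two halves of a chip can process different images and exchange nothing. The obstruction lies at an intermediate scale, and it has to be counted over the whole run. To do so, we cut the run into segments, as in time--space tradeoffs~\cite{bc,abr}. We also use the product structure of communication transcripts, as in information complexity~\cite{bjks}. The new part is the analysis of a convolutional layer on these segments (Lemmas~\ref{lem:pattern}, \ref{lem:split}, \ref{lem:out}, and~\ref{lem:in}). To our knowledge, no tight algorithm-independent energy bound was known for general multichannel layers.

\subsection{Preliminary: Grid Model}\label{sec:model}

An \emph{accelerator} occupies $A$ sites of $\mathbb Z^d$, where $d\in\{2,3\}$, and runs for $T$ cycles. Each site has a $w$-bit state.

\begin{itemize}
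\item \emph{Weights.} The initial states are arbitrary functions of $K$. Producing them is free.
\item \emph{Schedule.} Each input is delivered to one site in one cycle. Each output is emitted by one site in one cycle. The schedule does not depend on the data, and a site has at most one such \emph{I/O event} per cycle.
\item \emph{Cycles.} Depending on its state, a site sends a $w$-bit packet to each neighbor or stays silent on that link. It then computes a new state from its old state, from what it observed on its links, and from its input, if one is delivered. An emitted output is a real function of the new state.
\end{itemize}

All these functions are arbitrary measurable functions, and they may depend on the site and on the cycle. Sites can serve as wires, buffers, main memory, or processing elements. Intermediate values may be stored, compressed, or recomputed, and the traffic may depend on the data.

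Let all entries of $X$ and $K$ be independent standard Gaussians, so that $\E\|Y\|^2=N$. The accelerator is \emph{$b$-accurate} if its result $\widehat Y$ satisfies
\[
\E\|\widehat Y-Y\|^2\le4^{-b}N.
\]
Its \emph{energy} $E$ is the expected number of packets plus the number $n_I+n_O$ of I/O events. Clearly $E\le(2d+1)AT$. Throughout, we assume
\begin{equation}\label{eq:word}
2\le b\le w,\qquad \log_2(TN)\le w.
\end{equation}
The second condition limits how much information the timing of a packet can carry. A machine with shorter words can be regarded as one with longer words.

\subsection{Preliminary: Gaussian Estimation}

Entropy $H$ and mutual information $I$ are measured in nats. We use standard facts about them from~\cite{ct}, and the following consequence of the Donsker--Varadhan inequality~\cite{dv}.

\begin{lemma}\label{lem:dv}
Let $g$ be a standard Gaussian vector and let $\Pi$ be a random variable with $I(g;\Pi)<\infty$. Let a vector $\mu$ and a positive semidefinite matrix $\mathbf G$ be functions of $\Pi$. For every $\theta>0$,
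\[
\theta\,\E\big[(g-\mu)^\top\mathbf G(g-\mu)\big]\ge\E\ln\det(\mathbf I+\theta\mathbf G)-2I(g;\Pi).
\]
\end{lemma}
\begin{proof}
The Donsker--Varadhan inequality states that $\E_Pf\le D_{\rm KL}(P\|P_0)+\ln\E_{P_0}e^f$. Let $P_0$ be the standard Gaussian law, let $P$ be the law of $g$ given $\Pi$, and take $f=-\frac\theta2(g-\mu)^\top\mathbf G(g-\mu)$. The Gaussian integral gives $\E_{P_0}e^f\le\det(\mathbf I+\theta\mathbf G)^{-1/2}$. Now average over $\Pi$.
\end{proof}

To bound the determinant, we use concavity in the form
\begin{equation}\label{eq:concave}
\ln(1+\theta a)\ge\min\{a,1\}\ln(1+\theta)\qquad(a\ge0).
\end{equation}

\section{Layer-Wise Lower Bound of Energy}\label{sec:lower}

The form of the bound can be guessed from~\cite{chw}. A region with $S$ words of memory has width $\sqrt S$. Moving $N/\sqrt{RS}$ words over that distance costs $N/\sqrt R$. The traffic bound is specific to direct convolution, but we need it at only one capacity. We will show that it holds for all algorithms when $S$ is a small multiple of $F^2/R$.

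In this section we fix a $b$-accurate accelerator and set
\[
\alpha=\tfrac1{24},\quad \tau=\alpha^2F^2/R,\quad \delta=4^{1-b},\quad L=\ln(1/\delta).
\]
Then $\delta\le1/4$ and $L=\Theta(b)$. The total mean square error is at most $\delta N/4$.

\subsection{Relation Between Convolutions and Gaussian Patterns}

A \emph{Gaussian pattern} is a random matrix in which each position holds either 0 or a member of a family of independent standard Gaussians. The placement is fixed, and no member occurs twice in a row or twice in a column.

A layer gives two such matrices. The matrix $\mathbf C=\mathbf C(K)$ of the map $X\mapsto Y$ is a Gaussian pattern in the weights. The matrix of the map $K\mapsto Y$ is a Gaussian pattern in the inputs. Their submatrices are Gaussian patterns as well.

\begin{lemma}\label{lem:pattern}
Let $\mathbf U$ be a Gaussian pattern with $\nu$ nonzero entries. Suppose that each row has at most $f$ of them and each column at most $\alpha f$, or the same with rows and columns exchanged. Let $Z$ be a random variable that determines $\mathbf U$, and let $g$ be a standard Gaussian vector independent of $Z$. Every estimate of $\mathbf Ug$ from $Z$ and a discrete message of entropy at most $h$ has mean square error at least
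\[
\delta\,(\nu-3fh/L).
\]
\end{lemma}
\begin{proof}
The matrices $\mathbf U\mathbf U^\top$ and $\mathbf U^\top\mathbf U$ have the same nonzero eigenvalues, so it suffices to estimate them in the first case. Put $\mathbf A=\mathbf U\mathbf U^\top/f$. Then $\E\mathbf A$ is diagonal, $\E\mathbf A\preceq\mathbf I$, and $\tr\E\mathbf A=\nu/f$.

Let $s_{ij}$ count the columns in which rows $i$ and $j$ are both nonzero. The entry $f\mathbf A_{ii}$ has variance $2s_{ii}$. For $i\ne j$, the entry $f\mathbf A_{ij}$ is a sum of $s_{ij}$ products of two distinct Gaussians, and each product occurs at most twice. Its variance is therefore at most $2s_{ij}$. The sum of all $s_{ij}$ is the sum of the squared column counts, which is at most $\alpha f\nu$. Hence
\[
\E\|\mathbf A-\E\mathbf A\|_{\rm F}^2\le2\alpha\nu/f=\nu/(12f).
\]

Let $a_j$ be the eigenvalues of $\mathbf A$. Looking at the diagonal of $\mathbf A-\E\mathbf A$ in an eigenbasis of $\mathbf A$ gives $\sum_j(a_j-1)_+^2\le\|\mathbf A-\E\mathbf A\|_{\rm F}^2$. Since $\min\{a,1\}\ge\frac34a-(a-1)_+^2$ for $a\ge0$,
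\[
\E\sum_j\min\{a_j,1\}\ge\frac{2\nu}{3f}.
\]

Projecting the estimate onto the range of $\mathbf U$ does not increase its error, so we may write it as $\mathbf U\mu$. The message and $Z$ together have mutual information at most $h$ with $g$. Apply Lemma~\ref{lem:dv} with $\mathbf G=\mathbf U^\top\mathbf U/f$ and $\theta=1/\delta$. By~\eqref{eq:concave}, the error is at least
\[
\delta\cdot\tfrac23\ln(1+1/\delta)\cdot\Big(\nu-\frac{3fh}{\ln(1+1/\delta)}\Big).
\]
The claim follows because $\frac23\ln5>1$, $\ln(1+1/\delta)\ge L$, and the error is nonnegative.
\end{proof}

The next lemma expresses how much sliding window reuse a set of inputs can have.

\begin{lemma}\label{lem:split}
Every set $J$ of inputs can be partitioned into $J'$ and $J''$ such that each window contains at most $\alpha F_I$ inputs of $J'$, and each weight multiplies at most $4R|J|/(\alpha F_I)$ inputs of $J''$.
\end{lemma}
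\begin{proof}
Write an input row as $Ds+\phi$ with $0\le\phi<D$. Label it by $\phi$ if $\lceil H_K/D\rceil\le H_O$, and by $(\phi,\lfloor s/H_O\rfloor)$ otherwise. A window contains at most $R_H$ rows with a given label. The rows met by one kernel row carry at most two labels. Label the columns in the same way.

The \emph{class} of an input consists of its channel, its row label, and its column label. A window contains at most $R$ inputs of one class, and a weight meets at most four classes.

Put $q=\lfloor\alpha F_I/R\rfloor$. Let $J'$ be the part of $J$ lying in the $q$ classes that contain the most members of $J$. Each remaining class contains at most $|J|/(q+1)\le R|J|/(\alpha F_I)$ members. Both properties follow.
\end{proof}

\subsection{Segments and Their Records}

Partition the sites into \emph{modules} of at most $S$ sites each, where $S\le\tau/2$. A module holds at most $M=Sw\ln2$ nats. Let $Q$ be the expected number of packets sent between different modules.

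For each module, we cut the cycles into consecutive \emph{segments}. A segment is closed at the end of the first cycle in which it has accumulated at least $\tau/2$ I/O events, or at the end of the run. The cuts do not depend on the data, and there are at most $2(n_I+n_O)/\tau$ of them.

Let $J_\sigma$ and $O_\sigma$ be the inputs and outputs of a segment $\sigma$. Then $a_\sigma=|J_\sigma|+|O_\sigma|\le\tau$. The segment is \emph{active} if $a_\sigma\ge1$. We attach two random variables to every segment.

\begin{itemize}
\item The \emph{preload} $\Psi_\sigma$ is the initial state of the module if $\sigma$ is its first segment, and is empty otherwise. It is a function of $K$, and $H(\Psi_\sigma)\le M$.
\item The \emph{record} $\Gamma_\sigma$ contains the states of the module at the cuts that bound $\sigma$. It also lists all packets that enter or leave the module during $\sigma$, with their links and cycles.
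\end{itemize}

The outputs emitted in $\sigma$ are determined by $\Psi_\sigma$, $\Gamma_\sigma$, and $X_{J_\sigma}$. Put $h_\sigma=H(\Gamma_\sigma)$ and
\[
\Phi=\sum_{\sigma\ {\rm active}}\big(h_\sigma+Ma_\sigma/\tau\big).
\]

\begin{lemma}\label{lem:traffic}
For every $\kappa\in(0,1)$ there is a constant $C_\kappa$ such that
\[
\Phi\le50\,\frac M\tau\cdot\frac NF+C_\kappa wQ+\kappa.
\]
\end{lemma}
\begin{proof}
The state at a cut belongs to two records. These states and the quantities $Ma_\sigma/\tau$ together contribute at most $5M(n_I+n_O)/\tau$. By~\eqref{eq:count}, $n_I+n_O\le10N/F$, which gives the first term.

A \emph{slot} of a segment is a directed boundary link together with a cycle. There are at most $2N$ active segments, each with at most $16ST$ slots. Since $S\le N^2$, they have at most $32N^3T$ slots in total. For any $\eta>0$, a slot that is occupied with probability $p$ has entropy at most
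\[
pw\ln2+p\ln(1/p)+p\le pw\ln2+p\ln(1/\eta)+\eta.
\]
Take $\eta=\kappa/(32N^3T)$. By~\eqref{eq:word}, $\ln(1/\eta)=O_\kappa(w)$. The probabilities $p$ sum to at most $2Q$, which gives the other two terms.
\end{proof}

\subsection{Theoretical Derivation}

We now bound $\Phi$ from below, first by the number of outputs and then by the number of inputs.

\begin{lemma}\label{lem:out}
$\Phi\ge LN/(16F_O)$.
\end{lemma}
\begin{proof}
Fix an active segment and drop the subscript $\sigma$. Put $t=\lfloor\tau/a\rfloor\ge\tau/(2a)$. Call an output channel \emph{crowded} if it contains more than $\alpha F_O/t$ members of $O$. The number $q$ of crowded channels satisfies
\[
qR\le\frac{taR}{\alpha F_O}\le\frac{\alpha F^2}{F_O}\le\alpha F_O.
\]
Let $O'$ be the part of $O$ in crowded channels, and let $O''$ be the rest.

\emph{Crowded channels.} These outputs depend on many inputs that the segment does not receive. Let $\mathbf U$ be the submatrix of $\mathbf C$ with rows in $O'$ and columns outside $J$. Its rows have at most $F_O$ nonzero entries, and its columns have at most $qR\le\alpha F_O$. It has at least $F_O|O'|-qR|J|$ nonzero entries in total.

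Take $Z=(K,X_J)$, let $g$ consist of the inputs outside $J$, and use $\Gamma$ as the message. The vector $Y_{O'}-\mathbf Ug$ is a function of $Z$. By Lemma~\ref{lem:pattern}, the error on $O'$ is at least
\[
\delta\big(F_O|O'|-\alpha|J|F^2/F_O-3F_Oh/L\big).
\]

\emph{Other channels.} These outputs depend on more weights than the module can hold. Run the accelerator $t$ times, with the same weights and independent inputs. Let $\mathbf U$ be the matrix that maps $K$ to the $t$ copies of $Y_{O''}$. It is a Gaussian pattern with $t|O''|$ rows. Each row has $F_O$ nonzero entries and each column has at most $\alpha F_O$.

Let $Z$ consist of all inputs of all runs, and take $g=K$. The message is the common preload together with the $t$ records, so its entropy is at most $M+th$. Apply Lemma~\ref{lem:pattern} and divide by $t$. The error on $O''$ in a single run is at least
\[
\delta\big(F_O|O''|-3F_O(h+2Ma/\tau)/L\big).
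\]

Now add both bounds over all active segments. By~\eqref{eq:count}, $\alpha n_IF^2/F_O\le9\alpha N=3N/8$. Therefore
\[
N/4\ge N-3N/8-6F_O\Phi/L,
\]
which is the claim.
\end{proof}

Lemma~\ref{lem:out} is not enough when there are many more inputs than outputs. In that case we must show that a segment has to report a lot about the inputs it receives, even if it can ask questions about the weights.

\begin{lemma}\label{lem:in}
$\Phi+O(bN/F_O)\ge LN/(60F_I)$.
\end{lemma}
\begin{proof}
\emph{Step 1: adding the outputs to the records.} Round each emitted value to the nearest multiple of $2^{-b}\sqrt{F_O}/4$, and call the result $\widetilde Y$. Rounding changes the vector by at most $2^{-b}\sqrt N/8$ in norm. Hence
\begin{equation}\label{eq:round}
\E\|\widetilde Y-Y\|^2\le(9/8)^24^{-b}N\le\delta N/3.
\end{equation}
In units of the rounding step, the entries of $\widetilde Y$ are integers whose average second moment is $O(4^b)$. An integer variable with second moment $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$. By concavity, $\sum_jH(\widetilde Y_j)=O(bn_O)$.

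Define the \emph{transcript} $\Pi_\sigma=(\Psi_\sigma,\Gamma_\sigma,\widetilde Y_{O_\sigma})$, and put
\[
h'_\sigma=H(\Gamma_\sigma,\widetilde Y_{O_\sigma}),\qquad u_\sigma=h'_\sigma+Ma_\sigma/\tau.
\]
The sum $\Phi'$ of $u_\sigma$ over the active segments is at most $\Phi+O(bN/F_O)$. We will show that $\Phi'\ge LN/(60F_I)$.

\emph{Step 2: separating the segments.} Let $\Pi$ list the transcripts of all segments, active or not. Fix a possible value $\pi$. The event $\Pi=\pi$ occurs exactly when the following two conditions hold.
\begin{itemize}
\item The weights produce the preloads listed in $\pi$.
\item For each $\sigma$, the module reproduces the rest of $\pi_\sigma$ when it is started in the listed state and is given the listed incoming packets and the inputs $X_{J_\sigma}$.
\end{itemize}
Necessity is clear, and sufficiency follows by induction on the cycles. The first condition involves only $K$. The condition for $\sigma$ involves only $X_{J_\sigma}$ and $\pi_\sigma$.

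Consequently, given $\Pi$, the variable $K$ and all the $X_{J_\sigma}$ are mutually independent, and the law of $X_{J_\sigma}$ depends only on $\Pi_\sigma$. In particular, $X_{J_\sigma}$ and $K$ are also independent given $\Pi_\sigma$ alone.

Write $\mathbf C_J$ for the columns of $\mathbf C$ indexed by $J$. Let $e_\sigma$ be the minimum mean square error of estimating $\mathbf C_{J_\sigma}X_{J_\sigma}$ from $(K,\Pi_\sigma)$. Since $\widetilde Y$ is a function of $\Pi$, and conditional variances of independent summands add,
\begin{equation}\label{eq:add}
\E\|\widetilde Y-Y\|^2\ge\E\big\|Y-\E[Y\mid K,\Pi]\big\|^2=\sum_\sigma e_\sigma.
\end{equation}

Fix a segment with $J_\sigma\ne\emptyset$ and drop the subscript. Partition $J$ as in Lemma~\ref{lem:split}. Let $N'$ and $N''$ count the terms that use an input of $J'$ and of $J''$, respectively. Let $e'$ be the minimum error when $X_{J''}$ is also revealed, and let $e''$ be the minimum error when $X_{J'}$ is also revealed. Revealing data cannot increase the minimum error, so $e\ge(e'+e'')/2$.

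\emph{Step 3: the part $J'$.} The columns of $\mathbf C_{J'}$ have at most $F_I$ nonzero entries, and its rows have at most $\alpha F_I$. Apply Lemma~\ref{lem:pattern} with $g=X_{J'}$, $Z=(K,X_{J''})$, and the message $(\Gamma,\widetilde Y_O)$. This gives
\begin{equation}\label{eq:e1}
e'\ge\delta(N'-3F_Iu/L).
\end{equation}

\emph{Step 4: the part $J''$.} Here $\mathbf C_{J''}$ may have low rank, so Lemma~\ref{lem:pattern} does not apply. Instead we show that the segment knows too little about the weights to decide what to report.

Put $\Pi^*=(\Pi_\sigma,X_{J'})$. Given $\Pi^*$, the variables $X_{J''}$ and $K$ are independent. Therefore
\[
e''=\E\tr(\boldsymbol\Sigma\,\mathbf C_{J''}^\top\mathbf C_{J''}),\qquad\boldsymbol\Sigma=\operatorname{Cov}(X_{J''}\mid\Pi^*).
\]
The pair $(\Psi,X_{J'})$ is independent of $X_{J''}$, and $X_{J'}$ is independent of $K$. Hence
\[
I(X_{J''};\Pi^*)\le h',\qquad I(K;\Pi^*)\le M+h'.
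\]

Let $\lambda=\sqrt\delta\le1/2$. Let $\mathbf P$ project onto the eigenvectors of $\boldsymbol\Sigma$ with eigenvalue at least $\lambda$, and let $r$ be the rank of $\mathbf I-\mathbf P$. Apply Lemma~\ref{lem:dv} to $g=X_{J''}$, with $\mu=\E[g\mid\Pi^*]$, the matrix $\mathbf I-\mathbf P$, and $\theta=1/\lambda-1$. We obtain
\[
(1-\lambda)\E r\ge\ln(1/\lambda)\,\E r-2h'.
\]
For $\lambda\le1/2$ we have $\ln(1/\lambda)-1+\lambda\ge\frac14\ln(1/\lambda)=L/8$. Thus $\E r\le16h'/L$.

Define a positive semidefinite matrix $\mathbf G$, a function of $\Pi^*$, by
\[
k^\top\mathbf Gk=\|\mathbf C_{J''}(k)\mathbf P\|_{\rm F}^2
\]
for all weight vectors $k$. Since $\boldsymbol\Sigma\succeq\lambda\mathbf P$, we have $e''\ge\lambda\E[K^\top\mathbf GK]$.

Let $f_i\le F_I$ be the number of terms that use input $i$. Averaging the definition of $\mathbf G$ over a fresh standard Gaussian $k$ gives
\[
\tr\mathbf G=\sum_{i\in J''}f_i\mathbf P_{ii}\ge N''-F_Ir.
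\]
Also $k^\top\mathbf Gk\le\|\mathbf C_{J''}(k)\|_{\rm F}^2$. By Lemma~\ref{lem:split} and the definition of $\tau$, it follows that
\[
\mathbf G\preceq\frac{4R|J|}{\alpha F_I}\mathbf I\preceq\gamma\mathbf I,\qquad\gamma=\frac{F_I|J|}{6\tau}.
\]
Apply Lemma~\ref{lem:dv} again, now with $g=K$, $\mu=0$, and $\theta=1/(\lambda\gamma)$. By~\eqref{eq:concave},
\[
e''\ge\delta\big(\ln(1+1/\lambda)\,\E\tr\mathbf G-2\gamma(M+h')\big).
\]
We have $\ln(1+1/\lambda)\ge\max\{1,L/2\}$ and $e''\ge0$. Moreover, $4\gamma(M+h')\le F_Iu$, because $|J|\le a\le\tau$. Therefore
\begin{equation}\label{eq:e2}
e''\ge\delta(\E\tr\mathbf G-F_Iu/L)\ge\delta(N''-17F_Iu/L).
\end{equation}

\emph{Step 5: summation.} Each term of the layer is counted in exactly one $N'$ or $N''$. Combining \eqref{eq:round}--\eqref{eq:e2} gives
\[
N/3\ge\tfrac12\big(N-20F_I\Phi'/L\big),
\]
that is, $\Phi'\ge LN/(60F_I)$.
\end{proof}

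The three lemmas together bound the traffic between modules.

\begin{theorem}\label{thm:module}
There is an absolute constant $c>0$ with the following property. Consider a $b$-accurate accelerator satisfying~\eqref{eq:word}, and partition its sites into modules of at most $S$ sites, where $Sw\le cbF^2/R$. The expected number of packets between modules is
\[
Q=\Omega\Big(\frac bw\cdot\frac NF\Big).
\]
\end{theorem}
\begin{proof}
If $c\le\alpha^2/2$, then $S\le\tau/2$ and the lemmas apply. By Lemma~\ref{lem:out}, $bN/F_O=O(\Phi)$. Substituting this in Lemma~\ref{lem:in} gives $bN/F_I=O(\Phi)$. Hence $\Phi\ge c_0bN/F$ for an absolute constant $c_0\in(0,1)$.

Use Lemma~\ref{lem:traffic} with $\kappa=c_0/4$, and take $c=c_0\alpha^2/200$. Since $M/\tau\le cb/\alpha^2$ and $bN/F\ge1$, the first and last terms in that lemma are each at most $c_0bN/(4F)$. Thus $C_\kappa wQ\ge c_0bN/(2F)$.
\end{proof}

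Choosing cubes as modules now gives the main lower bound.

\begin{theorem}\label{thm:lower}
For every layer, a $b$-accurate accelerator satisfying~\eqref{eq:word} has energy
\begin{align*}
E&=\Omega\Big(\big(\tfrac bw\big)^{3/2}\frac N{\sqrt R}\Big)&&\text{if }d=2,\\
E&=\Omega\Big(\big(\tfrac bw\big)^{4/3}\frac N{(FR)^{1/3}}\Big)&&\text{if }d=3.
\end{align*}
The same bounds hold for $AT$.
\end{theorem}
\begin{proof}
Put $S_0=cbF^2/(Rw)$. Both bounds are instances of
\[
E=\Omega\Big(\frac bw\cdot\frac NF\cdot S_0^{1/d}\Big).
\]
If $S_0<1$, this follows from $E\ge n_I+n_O\ge N/F$.

Otherwise, tile the grid with cubes of side $\ell=\lfloor S_0^{1/d}\rfloor\ge S_0^{1/d}/2$, using a uniformly random offset. A given link joins two different cubes with probability $1/\ell$. So $E$ is at least $\ell$ times the average of $Q$ over the offsets. Theorem~\ref{thm:module} applies to every offset. The claim about $AT$ follows from $E\le(2d+1)AT$.
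\end{proof}

In the plane, one hop carries $w$ bits across a site whose width is proportional to $\sqrt w$. Measured in bits times bit pitches, the bound becomes $\Omega(b^{3/2}N/\sqrt R)$, which does not involve the word length.

\section{Communication-Optimal Dataflow}\label{sec:dataflow}

We now show how to attain Theorem~\ref{thm:lower}. The arithmetic is that of tiled Fourier convolution~\cite{fft}. What has to be arranged is that no data travel far, for any layer shape. The dataflow does not use preloading: each weight is delivered once, like an input.

\subsection{Reduction to Exact Arithmetic}\label{sec:exact}

Let $j=\lceil b\rceil+3$. Clip every input and weight to $[-2^j,2^j]$ and round it symmetrically to a multiple of $2^{-j}$. For a standard Gaussian $g$, the mean square error is at most
\[
4^{-j}/4+\E g^4/4^j\le(2\cdot2^{-j})^2.
\]
Each term therefore has root mean square error at most $6\cdot2^{-j}\le2^{-b}$. The errors of the terms in one output are independent and have mean zero. Hence the exact convolution of the rounded values is $b$-accurate.

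This also shows that Theorem~\ref{thm:lower} bounds the worst-case energy of any accelerator that is exact on all integers of $2\lceil b\rceil+8$ bits.

After scaling, the outputs are integers of magnitude at most $2^{4j}N$. Let $2^e$ be the least power of two above $2^{4j+2}N$, and let $p$ be the least prime congruent to 1 modulo $2^e$. Linnik's theorem~\cite{linnik} states that the least prime congruent to 1 modulo $q$ is $q^{O(1)}$. Thus $\log p=O(b+\log N)$. The outputs can be recovered from their residues modulo $p$, and $\mathbb F_p$ supports fast Fourier transforms (FFTs) of every length dividing $2^e$.

\subsection{Conversion to a Block Product}

First we remove the stride. Treat the phases of the input rows and columns modulo $D$ as separate channels. This gives a unit-stride layer with $C_I\min\{D,H_K\}\min\{D,W_K\}$ input channels and kernels of size $\lceil H_K/D\rceil\times\lceil W_K/D\rceil$. Missing entries are filled with zeros, which increases the number of terms by a factor of at most 4.

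Next, cut the output rows and the kernel rows into pieces of length $R_H$. By the definition of $R_H$, at least one of these two ranges consists of a single piece. Cut the columns into pieces of length $R_W$ in the same way. An output tile and a kernel tile now interact through an input patch of size $(2R_H-1)\times(2R_W-1)$. In each direction, an input lies in the patches of at most two consecutive pieces.

Choose powers of two $\ell_H\in[2R_H,4R_H)$ and $\ell_W\in[2R_W,4R_W)$, and let
\[
\mathcal R=\mathbb F_p[\xi,\zeta]/(\xi^{\ell_H}-1,\ \zeta^{\ell_W}-1).
\]
Encode a patch with nonnegative exponents and a kernel tile with nonpositive exponents. The contribution to the output tile can then be read from the coefficients of their product. The layer becomes the product of an $m_1\times m_2$ matrix and an $m_2\times m_3$ matrix over $\mathcal R$, with three index sets:
\begin{itemize}
\item a row index consists of an image and two output piece numbers;
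\item an inner index consists of a channel and two kernel piece numbers;
\item a column index is an output channel.
\end{itemize}
Pad each of these ranges to a power of two. Then
\[
m_1=\Theta\Big(\frac{BH_OW_O}R\Big),\quad m_2=\Theta\Big(\frac{F_O}R\Big),\quad m_3=\Theta\Big(\frac{F_I}R\Big).
\]

Let $m=\min\{m_1,m_2,m_3\}$, and cut each index set into congruent boxes of $m$ points. A \emph{task} is a triple of boxes, one from each set. It multiplies two $m\times m$ matrices over $\mathcal R$. A task involves $O(s)$ words, where $s=m^2R$, and the number of tasks is
\begin{equation}\label{eq:tasks}
m_1m_2m_3/m^3=\Theta\big(N/(m^3R^2)\big).
\end{equation}

\subsection{Workload and Storage Mapping}

\begin{lemma}\label{lem:grid}
The tasks can be arranged in a $g_1\times g_2\times g_3$ array, with $g_1,g_2\le g_3$, so that the tasks involving any given input, weight, or output form a sub-box of the array.
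\end{lemma}
\begin{proof}
At most two of the four piece numbers take more than one value, namely one vertical and one horizontal. Ignore the others.

Order the boxes of each index set along one axis, first by the image or channel coordinate and then by a piece coordinate, if the set has one. If the set has two piece coordinates, use an additional axis for the second. This gives at most four axes. One index set consists of a single box, so at most three axes have length above 1.

A weight fixes the inner box and the column box. An output fixes the row box and the column box. An input fixes the image and the channel, and restricts each piece number to at most two consecutive values. In each case we obtain an interval on every axis. Finally, list the longest axis last.
\end{proof}

Deliver each input and weight at the least corner of its sub-box. Copy it through the sub-box along a spanning tree whose edges each increase one coordinate by 1. Likewise, add the partial sums of each output along a tree directed toward the greatest corner of its sub-box, and emit the output there. Every task then exchanges $O(s)$ words, and only with adjacent tasks.

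\section{Communication-Optimal Accelerator Architecture}

The accelerator is a $g_1\times g_2$ array of \emph{units}. Each unit is a $d$-dimensional cube of $\Theta(s)$ sites, and each site holds $O(1)$ elements of $\mathbb F_p$. Task $(i_1,i_2,i_3)$ runs on unit $(i_1,i_2)$ in stage $i_1+i_2+i_3$. There are at most $3g_3$ stages. Data produced in one stage are needed in the next stage by the same unit or by an adjacent one.

A unit executes a task in four phases.
\begin{enumerate}
\item It collects its operands and forms $2m^2$ elements of $\mathcal R$. This makes at most four copies of any input.
\item It applies an FFT to each element.
\item It regroups the data by frequency and performs $\ell_H\ell_W=O(R)$ products of $m\times m$ matrices over $\mathbb F_p$.
\item It regroups the results, inverts the transforms, adds the incoming partial sums, and passes the data on.
\end{enumerate}

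\textbf{Planar units:} Any fixed permutation on a square mesh of side $r$ can be routed in $O(r)$ cycles with constant storage per site~\cite{ab}. All rearrangements, including transfers between adjacent units, therefore take $O(\sqrt s)$ cycles.

Each FFT runs on its own rectangle of $\ell_H\ell_W$ sites, with the address bits assigned alternately to the two axes. There is one butterfly step per address bit. The distances of these steps are $1,1,2,2,4,4,\dots$, so the FFT takes $O(\sqrt R)$ cycles. Each matrix product takes $O(m)$ cycles on its own $m\times m$ mesh~\cite{cannon}.

A stage thus lasts $O(\sqrt s)$ cycles. By~\eqref{eq:tasks},
\begin{equation}\label{eq:up2}
AT=O\big(g_1g_2g_3\,s^{3/2}\big)=O\big(N/\sqrt R\big).
\end{equation}

\textbf{Three-dimensional units:} Here we count only packets, so words may be moved one at a time. A rearrangement costs $O(s^{4/3})$. Spreading the address bits over three axes makes each FFT cost $O(R^{4/3})$.

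For the matrix products we use a fast algorithm, following the idea of Stout~\cite{stout}. The exponent of MM over $\mathbb Q$ is below $8/3$~\cite{cw}. So there is a fixed rational bilinear algorithm that multiplies $k\times k$ matrices with $r<k^{8/3}$ products. Increase $e$ by a constant so that $p$ exceeds its denominators.

Pad $m$ to a power of $k$, and execute the $r$ recursive calls one after another in a smaller cube. The workspace sizes form a geometric series with sum $O(m^2)$. The number of packets satisfies
\[
C(m)\le rC(m/k)+O(m^{8/3}),
\]
so $C(m)=O(m^{8/3})$. A task therefore costs $O(s^{4/3}+m^2R^{4/3}+Rm^{8/3})=O(s^{4/3})$. If $BH_OW_O\ge F$, then $mR=\Theta(F)$, and~\eqref{eq:tasks} gives
\begin{equation}\label{eq:up3}
E=O\big(N/(m^{1/3}R^{2/3})\big)=O\big(N/(FR)^{1/3}\big).
\end{equation}

In both designs $T$ is polynomial in $N$. A word length $w=O(b+\log N)$ therefore suffices and satisfies~\eqref{eq:word}. Combining \eqref{eq:up2} and \eqref{eq:up3} with Theorem~\ref{thm:lower} proves the following result.

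\begin{theorem}\label{thm:tight}
Fix a sufficiently large integer constant $C$. For any layer, let $b\ge\max\{2,\log_2N\}$ and $w=C\lceil b\rceil$. Consider the $b$-accurate accelerators that satisfy~\eqref{eq:word}.
\begin{enumerate}
\item For $d=2$, the minimum energy and the minimum of $AT$ are both $\Theta(N/\sqrt R)$. One design attains both.
\item For $d=3$, the minimum energy is $\Theta(N/(FR)^{1/3})$, provided that $BH_OW_O\ge F$.
\end{enumerate}
The implied constants do not depend on the layer or on $b$.
\end{theorem}

\section{Discussion}

\subsection{Consequences for Accelerator Design}

The statements in this subsection refer to the regime of Theorem~\ref{thm:tight}.

\textbf{Gain from fast algorithms:} A MAC array spends at least one unit of energy per term. The best planar design spends $\Theta(1/\sqrt R)$. For square kernels with $D\le H_K\le D\min\{H_O,W_O\}$, the gain is of order $H_K/D$, although the number of multiplications can fall by the square of this factor. For $1\times1$ convolutions and fully-connected layers, the gain is at most a constant, whatever the matrix shapes.

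\textbf{Computation dominance:} The accelerator of~\cite{chw} was designed so that arithmetic is its largest cost. Any planar design that performs $o(N/\sqrt R)$ word operations must lose this property. Progress on the exponent of MM cannot lower the order of the energy.

\textbf{Stationary weights:} The lower bound grants free encoding and replication of the weights, and the upper bound uses neither. Keeping the weights in place can therefore improve the optimal energy by at most a constant factor.

\subsection{Scope of the Results}

The bounds are asymptotic, and we have not optimized the constants. They do not predict the energy of a particular chip with $3\times3$ kernels, and we report no measurements.

For $b<\log_2N$, our upper and lower bounds differ by a factor of $O(((\log N)/b)^{3/2})$ in the plane, at word length $\Theta(\log N)$. We have not closed this gap. The lower bound covers every approximation that is accurate on Gaussian data, but it says nothing about a specific trained layer with exploitable structure.

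A memory from which inputs are read repeatedly must be part of the grid. We do not bound the off-chip traffic of a small chip. Analog models in which transport can be cheaper than linear in the distance, such as those of~\cite{valiant}, are also outside our setting.

\section{Conclusions}

We have determined the data-movement energy of a convolutional layer over all algorithms, in a grid model with a fixed read-once schedule and with word length proportional to an accuracy of at least $\log_2N$ bits. In the plane it is $\Theta(N/\sqrt R)$, and FFTs combined with systolic arrays attain it for every layer shape. The lower bound persists, up to powers of $b/w$, down to two bits of accuracy. It remains open to find the exact order at low precision, and to decide whether the bounds of consecutive layers add up when the layers are fused.

\begin{thebibliography}{99}

\bibitem{chw} X. Chen, Y. Han, and Y. Wang, ``Communication lower bound in convolution accelerators,'' in \emph{HPCA}, 2020. arXiv:1911.05662.

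\bibitem{fft} M. Mathieu, M. Henaff, and Y. LeCun, ``Fast training of convolutional networks through FFTs,'' in \emph{ICLR}, 2014.

\bibitem{wino} A. Lavin and S. Gray, ``Fast algorithms for convolutional neural networks,'' in \emph{CVPR}, 2016.

\bibitem{hk} J.-W. Hong and H. T. Kung, ``I/O complexity: The red-blue pebble game,'' in \emph{STOC}, 1981.

\bibitem{dd} J. Demmel and G. Dinh, ``Communication-optimal convolutional neural nets,'' arXiv:1802.06905, 2018.

\bibitem{cddhh} A. Chen, J. Demmel, G. Dinh, M. Haberle, and O. Holtz, ``Communication bounds for convolutional neural networks,'' in \emph{PASC}, 2022.

\bibitem{zxt} X. Zhang, J. Xiao, and G. Tan, ``I/O lower bounds for auto-tuning of convolutions in CNNs,'' in \emph{PPoPP}, 2021.

\bibitem{jzs} C. Ju, Y. Zhang, and E. Solomonik, ``Communication lower bounds for nested bilinear algorithms via rank expansion of Kronecker products,'' arXiv:2107.09834, 2021.

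\bibitem{sima} J. \v{S}\'{\i}ma, P. Vidnerov\'a, and V. Mr\'azek, ``Energy complexity of convolutional neural networks,'' \emph{Neural Computation}, vol. 36, 2024.

\bibitem{thompson} C. D. Thompson, ``Area-time complexity for VLSI,'' in \emph{STOC}, 1979.

\bibitem{savage} J. E. Savage, ``Area-time tradeoffs for matrix multiplication and related problems in VLSI models,'' \emph{J. Comput. Syst. Sci.}, vol. 22, 1981.

\bibitem{bpv} G. M. Baudet, F. P. Preparata, and J. E. Vuillemin, ``Area-time optimal VLSI circuits for convolution,'' \emph{IEEE Trans. Comput.}, vol. 32, 1983.

\bibitem{acr} A. Aggarwal, A. K. Chandra, and P. Raghavan, ``Energy consumption in VLSI circuits,'' in \emph{STOC}, 1988.

\bibitem{grover} P. Grover, ``Information friction and its implications on minimum energy required for communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.

\bibitem{vya} P. Vyavahare, M. Mahzoon, P. Grover, N. Limaye, and D. Manjunath, ``Information friction limits on computation,'' in \emph{Allerton Conf.}, 2014.

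\bibitem{spatial} L. Gianinazzi, T. Ben-Nun, M. Besta, S. Ashkboos, Y. Baumann, P. Luczynski, and T. Hoefler, ``The spatial computer: A model for energy-efficient parallel computation,'' arXiv:2205.04934, 2022.

\bibitem{stout} Q. F. Stout, ``Fine-grained computation in 3-space: Matrix multiplication and graph problems,'' arXiv:2412.14441, 2024.

\bibitem{bc} A. Borodin and S. Cook, ``A time-space tradeoff for sorting on a general sequential model of computation,'' \emph{SIAM J. Comput.}, vol. 11, 1982.

\bibitem{abr} K. Abrahamson, ``Time-space tradeoffs for algebraic problems on general sequential machines,'' \emph{J. Comput. Syst. Sci.}, vol. 43, 1991.

\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 68, 2004.

\bibitem{ct} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

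\bibitem{dv} M. D. Donsker and S. R. S. Varadhan, ``Asymptotic evaluation of certain Markov process expectations for large time. IV,'' \emph{Comm. Pure Appl. Math.}, vol. 36, 1983.

\bibitem{linnik} Yu. V. Linnik, ``On the least prime in an arithmetic progression. I. The basic theorem,'' \emph{Mat. Sbornik}, vol. 15, 1944.

\bibitem{ab} F. Annexstein and M. Baumslag, ``A unified approach to off-line permutation routing on parallel networks,'' in \emph{SPAA}, 1990.

\bibitem{cannon} L. E. Cannon, ``A cellular computer to implement the Kalman filter algorithm,'' Ph.D. dissertation, Montana State University, 1969.

\bibitem{cw} D. Coppersmith and S. Winograd, ``Matrix multiplication via arithmetic progressions,'' \emph{J. Symbolic Comput.}, vol. 9, 1990.

\bibitem{valiant} G. Valiant, ``Matrix multiplication in quadratic time and energy? Towards a fine-grained energy-centric Church-Turing thesis,'' arXiv:2311.16342, 2023.

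\end{thebibliography}

\end{document}
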